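# Sharp Generalization Bounds for Hash Function Learning with Learned Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalization of hash functions that are trained jointly with $G$ codewords in the $B$-bit Hamming space. Let $N$ be the sample size and $\kappa$ the average norm-to-margin ratio of the bits. For labeled data, Huang, Georgiopoulos and Anagnostopoulos stated a bound with complexity term $2\kappa/\sqrt N$. We reduce its leading constant from $2$ to the optimal value $1$, and we show that an additional term of order $\sqrt{G/N}$, missing from their statement, is necessary. We then extend the bound to unsupervised and semi-supervised learning with arbitrary classes of bit functions. When each sample is matched to the nearest of at most $K$ codewords and $B\le K^{O(1)}$, the worst-case gap for kernel classes has order exactly $\min\{1,(\kappa+\sqrt G)\sqrt{\min\{B,\ln(eK)\}/N}\}$.

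**Keywords:** Hash Function Learning, Codeword, Margin Bound, Contraction Inequality

## 1 Introduction

Large retrieval systems often replace their data by short binary codes, which are cheap to store and to compare. In the \*Supervised Hash Learning (\*SHL) framework of Huang, Georgiopoulos and Anagnostopoulos [1], a $B$-bit hash function is learned together with $G$ codewords. A labeled sample is drawn towards the codeword of its class, and an unlabeled one towards the nearest codeword.

The main theorem of [1] concerns labeled data and one kernel per bit. In the notation of Sec. 2, it asserts that, with probability $1-\delta$,

$$
er\le \widehat{er}+\frac{2\kappa}{\sqrt N}+\sqrt{\frac{\ln(1/\delta)}{2N}},\qquad \kappa\triangleq\frac{r}{\rho B}\sum_b R_b. \tag{1}
$$

The extended version [2] allows multiple kernels in its analysis, but still assumes labeled data and one codeword per class.

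The tools available for such problems fall into two groups: *scalar* and *vector-valued*. The former includes the classical margin bounds [3], from which the factor $2$ is inherited. It also includes the bound of Larsen and Schalburg [4] for a single halfspace with fixed labels. That bound is tight up to an unspecified constant and gives faster rates for small empirical margin error, a regime we do not pursue.

Vector-valued tools are needed for unlabeled data, because the nearest-codeword rule couples the bits. For a minimum over $K$ codewords, Maurer's contraction inequality [5] costs a factor $\sqrt K$. Sup-norm covering arguments [6, 7] incur a factor of about $\ln^{3/2}N$ and use worst-case complexities.

If the hash function is frozen, the problem becomes one of clustering. For $G$-means, the bound of Appert and Catoni [8] was recently sharpened to $\sqrt{G\ln G/N}$ in [9], via an estimate for maxima of linear functions. In \*SHL, however, the codewords multiply nonlinear functions that are themselves learned.

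In this paper we improve (1) in two ways. First, for labeled data, we halve its leading constant and supply the missing cost of learning the codewords (Theorem 1). Secondly, we cover all three learning paradigms, with complexity term

$$
C(\kappa+\sqrt G)\sqrt{\Lambda/N},\qquad \Lambda\triangleq\min\{K,\ B,\ \ln(eKB),\ \ln(eKN)\} \tag{2}
$$

(Theorem 2). Thus a $1/\sqrt N$ rate holds with only a logarithmic price for the nearest-codeword search.

Sec. 2 fixes the setting. Next, Sec. 3 proves the contraction inequality behind (2), and Sec. 4 derives the two generalization bounds. Finally, Sec. 5 gives a counterexample to (1) and shows that our leading constant is optimal. It also shows that (2) has optimal order whenever $K$ is bounded or $\min\{B,N\}\le K^{O(1)}$. Outside these ranges a logarithmic gap remains, and there [9] is sharper in the special case of a frozen hash function.

## 2 Formulation

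We write $\mathbb N_m\triangleq\{1,\dots,m\}$ and $\mathbb H^B\triangleq\{-1,1\}^B$, and $d$ denotes the Hamming distance. The notation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ use natural logarithms. Also, $\mathrm{mmse}(Y\mid U)\triangleq\mathbb E\|Y-\mathbb E[Y\mid U]\|^2$ and $X^t\triangleq(X_1,\dots,X_t)$. The vector $\sigma$ is uniform on $\{\pm1\}^N$. All suprema are assumed measurable.

The hash function is $\mathbf h=\operatorname{sgn}\mathbf f$, with $f_b\in\mathcal F_b$ for $b\in\mathbb N_B$. The codewords $\mu_1,\dots,\mu_G$ range over $\mathbb H^B$.

A sample is a pair $z=(x,A)$, where $A\subseteq\mathbb N_G$ is a set of candidate codewords with $1\le|A|\le K$. A labeled sample has $A=\{l\}$, and an unlabeled one has $A=\mathbb N_G$. Other sets describe partial labels or several codewords per class, as in [2]. The training samples $z_1,\dots,z_N$ are i.i.d. with law $P$ and empirical law $P_N$.

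For fixed $\rho>0$, let $Q_\rho(u)\triangleq\min\{1,\max\{0,1-u/\rho\}\}$ and define

$$
\psi(z)\triangleq\min_{g\in A}\frac1B\sum_b Q_\rho(\mu_{g,b}f_b(x)),\qquad
\widehat{er}\triangleq P_N\psi,\qquad
er\triangleq\frac1B\,\mathbb E\min_{g\in A}d(\mathbf h(x),\mu_g).
$$

For $K=1$, these are the errors of [1]. Since $Q_\rho=1$ on $(-\infty,0]$, we always have $er\le P\psi$.

The *kernel classes* are

$$
\mathcal F_b=\{x\mapsto\langle w,\phi_b(x)\rangle+\beta:\ \|w\|\le R_b,\ \beta\in\mathbb R\},
$$

where $\phi_b$ maps into a Hilbert space and $\|\phi_b(x)\|\le r$. We set $\kappa_b\triangleq rR_b/\rho$, so that $\kappa$ is the mean of the $\kappa_b$. Unlike the theorem of [1], we do not bound the offsets.

For $T\subset\mathbb R^N$, let $\mathfrak G(T)\triangleq\mathbb E\sup_{u\in T}\langle\gamma,u\rangle$, with $\gamma$ standard Gaussian. We use the following known facts [10, 11, 12].

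* **(F1)** Let $S=\sup_\psi(P-P_N)\psi$ over a class of $[0,1]$-valued functions. Then $S-\mathbb ES$ is sub-Gaussian with variance proxy $1/(4N)$, and $\mathbb ES\le\frac2N\mathbb E\sup_\psi\sum_n\sigma_n\psi(z_n)$.
* **(F2)** If $S_j-\mathbb ES_j$ is sub-Gaussian with proxy $v$ for each $j\in\mathbb N_m$, then $\mathbb E\max_jS_j\le\max_j\mathbb ES_j+\sqrt{2v\ln m}$.
* **(F3)** We have $\mathbb E\sup_{u\in T}\langle\sigma,u\rangle\lesssim\mathfrak G(T)$. A $1$-Lipschitz image of $T$ has width at most $\mathfrak G(T)$ (Sudakov–Fernique). The centered supremum of a Gaussian process is sub-Gaussian, with proxy its largest variance.
* **(F4)** (Talagrand's majorizing measure theorem.) A finite $T\subset\mathbb R^N$ has nested partitions $\mathcal P_k$, $k\ge0$, with $|\mathcal P_k|\le2^{2^k}$ and $\sum_k2^{k/2}\operatorname{diam}\mathcal P_k(u)\lesssim\mathfrak G(T)$ for every $u\in T$. Here $\mathcal P_k(u)$ is the cell containing $u$.

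## 3 Contraction for Nearest Codewords

We approximate a hash function by randomly sampled pieces of it, as in Maurey's empirical method [13]. The first proposition converts the resulting estimation errors into a Rademacher bound.

Chaining with mutual information is due to [14], and resampling couplings are used in [15, 16]. Sharing one budget among all scales is in the spirit of Talagrand's ellipsoid theorem [12]; see also [17] for an entropy argument that saves a logarithm in restricted isometry. Here, the budget is the information common to two batches of samples.

**Proposition 1.** *Let $\Phi\in\mathbb R^N$ and $Z_0,Z_1,\dots$ be functions of $\sigma$. Let $X_1,X_2,\dots$ take values in a finite set and be i.i.d. given $\sigma$. Put*

$$
e_k^2\triangleq\mathrm{mmse}(\Phi\mid Z_k,X^{2^k}),\qquad D\triangleq I(\sigma;X_1)+\sum_{k\ge0}2^{-k}H(Z_k).
$$

*If $\sum_k2^ke_k^2<\infty$, then*

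$$
\mathbb E\langle\sigma,\Phi\rangle\lesssim\sqrt D\,\Big(\mathbb E\|\Phi\|^2+\sum_{k\ge0}2^ke_k^2\Big)^{1/2}.
$$

*Proof.* Let $U_k\triangleq(Z_k,X^{2^k})$, $U_k'\triangleq(Z_k,X_{2^k+1},\dots,X_{2^{k+1}})$ and $c_k\triangleq I(U_k;U_k')$. With $H_t\triangleq H(X^t)$, we have

$$
c_k\le2H(Z_k)+2H_{2^k}-H_{2^{k+1}}.
$$

After division by $2^k$, the last two terms telescope. Since $H_t/t\ge H(X_1\mid\sigma)$, it follows that

$$
\sum_{k\ge0}2^{-k}c_k\le2D. \tag{3}
$$

Write $\varphi_k(U_k)=\mathbb E[\Phi\mid U_k]$. Given $\sigma$, perform the following independently for each $k$. Draw a fresh copy of $U_k$. Then, using only this copy, draw $\widetilde U_k$ from the conditional law of $U_k'$ given $U_k$. Set $Y_k\triangleq\varphi_k(\widetilde U_k)$.

Data processing gives $I(\sigma;Y_k)\le c_k$. Both $\varphi_k(U_k)$ and $\varphi_k(U_k')$ are at $L_2$ distance $e_k$ from $\Phi$, and the newly drawn pair has the law of $(U_k,U_k')$. Hence $\|Y_k-\Phi\|_{L_2}\le3e_k\to0$.

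Set $Y_{-1}=0$, $c_{-1}=0$ and $e_{-1}^2=\mathbb E\|\Phi\|^2$. Conditional independence gives $I(\sigma;Y_k-Y_{k-1})\le c_k+c_{k-1}$.

For any finitely-valued $Y$, Pinsker's inequality in each coordinate and superadditivity of divergence from a product law give $\mathbb E\|\mathbb E[\sigma\mid Y]\|^2\le2I(\sigma;Y)$. Thus $\mathbb E\langle\sigma,Y\rangle\le\sqrt{2I(\sigma;Y)}\,\|Y\|_{L_2}$. Applying this to the increments,

$$
\mathbb E\langle\sigma,\Phi\rangle\le3\sqrt2\sum_{k\ge0}\sqrt{c_k+c_{k-1}}\,(e_k+e_{k-1}).
$$

Cauchy–Schwarz and (3) complete the proof. ∎

The next proposition shows that estimating a maximum costs one logarithm in total, rather than one at every dyadic sample size. Bounding cumulative risk by entropy is a classical idea (e.g., see [18]). It applies here because fixing the maximizing index and the approximate maximum defines a convex set.

**Proposition 2.** *Let $\pi$ be a finitely-valued random probability vector on a finite set, and let $X_1,X_2,\dots$ be i.i.d. with law $\pi$, given $\pi$. For constants $c_j$ and $|v_{i,j}|\le s_i$, put*

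$$
\Psi(\alpha)\triangleq\max_{j\in\mathbb N_K}\Big(c_j+\sum_i\alpha_iv_{i,j}\Big),\qquad V(\alpha)\triangleq\sum_i\alpha_is_i^2.
$$

*Let $\omega>0$ and let $L\ge2$ be an integer. Suppose that, almost surely, the indices with $s_i>0$ have total $\pi$-mass at most $\omega$, and each has mass either $0$ or at least $\omega/L$. Then, for every positive integer $M\le L/\omega$,*

$$
\sum_{t=0}^{M-1}\mathrm{mmse}(\Psi(\pi)\mid X^t)\lesssim\ln(KL)\,\mathbb EV(\pi).
$$

*Proof.* **First step: bounded coefficients.** Suppose that all $s_i\le s$, and put $\varepsilon\triangleq L^{-3}$. We show that

$$
\sum_{t<M}\mathrm{mmse}(\Psi(\pi)\mid X^t)\lesssim\ln(KL)\big(\mathbb EV(\pi)+\varepsilon s^2\omega\big). \tag{4}
$$

We have $|\Psi(\pi)-\max_jc_j|\le s\omega$ and $0\le V(\pi)\le s^2\omega$. Split these ranges into intervals of lengths $\varepsilon s\omega$ and $\varepsilon s^2\omega$, respectively. Let $\Theta$ record the least maximizing index in $\Psi(\pi)$ and the two intervals containing $\Psi(\pi)$ and $V(\pi)$. It takes at most $m=2KL^6$ values, each of which defines a convex set of probability vectors. Let $\nu$ be the right endpoint of the interval containing $V(\pi)$.

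Write $\mathbb E_t$ for expectation given $X^t$, and put

$$
\alpha\triangleq\mathbb E[\pi\mid X^t,\Theta],\qquad\bar\alpha\triangleq\mathbb E_t\pi,\qquad h_t^2\triangleq\sum_i(\sqrt{\alpha_i}-\sqrt{\bar\alpha_i})^2.
$$

By convexity of these sets, $V(\alpha)\le\nu$ and $|\Psi(\alpha)-\Psi(\pi)|\le\varepsilon s\omega$.

Let $p_t$ be the posterior probability, given $X^t$, of the realized value of $\Theta$. Bayes' rule gives $p_{t+1}/p_t=\alpha_{X_{t+1}}/\bar\alpha_{X_{t+1}}$. Given $(X^t,\Theta)$, the logarithm of this ratio has mean $\mathrm{KL}(\alpha\|\bar\alpha)\ge h_t^2$. Therefore

$$
\mathbb E\Big[\sum_{\tau\le t<M}h_t^2\ \Big|\ X^\tau,\Theta\Big]\le\ln(1/p_\tau). \tag{5}
$$

Next, we bound $|\Psi(\alpha)-\Psi(\bar\alpha)|\le\sum_is_i|\alpha_i-\bar\alpha_i|$. By Cauchy–Schwarz,

$$
\sum_is_i(\alpha_i-\bar\alpha_i)_+\le2h_t\sqrt\nu.
$$

For the negative part, let $x_i\triangleq\mathbb E_t\sqrt{\alpha_i}\le\sqrt{\bar\alpha_i}$. Then

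$$
(\bar\alpha_i-\alpha_i)_+\le(\bar\alpha_i-x_i^2)+2x_i|\sqrt{\bar\alpha_i}-\sqrt{\alpha_i}|.
$$

The first term is the conditional variance of $\sqrt{\alpha_i}$, so

$$
\bar\alpha_i-x_i^2\le\mathbb E_t(\sqrt{\alpha_i}-\sqrt{\bar\alpha_i})^2\le\mathbb E_t|\alpha_i-\bar\alpha_i|=2\,\mathbb E_t(\alpha_i-\bar\alpha_i)_+.
$$

Minkowski's inequality gives $(\sum_is_i^2x_i^2)^{1/2}\le\zeta_t\triangleq\mathbb E_t\sqrt\nu$. Altogether,

$$
|\Psi(\pi)-\Psi(\bar\alpha)|\le\varepsilon s\omega+2h_t\sqrt\nu+4\,\mathbb E_t[h_t\sqrt\nu]+2h_t\zeta_t.
$$

Since $\Psi(\bar\alpha)$ is a function of $X^t$, we obtain

$$
\mathrm{mmse}(\Psi(\pi)\mid X^t)\lesssim\varepsilon^2s^2\omega^2+\mathbb E[\nu h_t^2]+\mathbb E[\zeta_t^2h_t^2]. \tag{6}
$$

We sum the three terms over $t<M$. The first contributes at most $\varepsilon s^2\omega$. For the second, use (5) with $\tau=0$, together with

$$
\ln(1/p_0)\le\ln(m/\varepsilon)+\frac{\varepsilon}{mp_0},\qquad \mathbb E[1/p_0]\le m,\qquad\nu\le s^2\omega.
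$$

Its contribution is at most $\ln(m/\varepsilon)\,\mathbb E\nu+\varepsilon s^2\omega$.

For the third, let $\zeta_t^*\triangleq\max_{\tau\le t}\zeta_\tau^2$ and $\zeta_{-1}^*\triangleq0$. By (5), the bound $\mathbb E_\tau\ln(1/p_\tau)\le\ln m$, and Doob's $L_2$ inequality for the martingale $\zeta_t$,

$$
\sum_{t<M}\mathbb E[\zeta_t^*h_t^2]
=\sum_{\tau<M}\mathbb E\Big[(\zeta_\tau^*-\zeta_{\tau-1}^*)\sum_{\tau\le t<M}h_t^2\Big]
\le\ln m\;\mathbb E\zeta_{M-1}^*\le4\ln m\;\mathbb E\nu.
$$

As $\nu\le V(\pi)+\varepsilon s^2\omega$, this proves (4).

**Second step: removing the bound on the coefficients.** Give $i$ the level $q\in\mathbb Z$ if $L^{q-1}<s_i\le L^q$, and the level $-\infty$ if $s_i=0$. Let $\Psi_q$ and $V_q$ be obtained by setting $v_{i,j}$ and $s_i$ to zero above level $q$. Let $q^*$ be the highest level in the support of $\pi$. Let $q_t\le q^*$ be the highest level seen in $X^t$, with $q_0=-\infty$.

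For each finite $q$ with $\Pr\{q^*\ge q\}>0$, apply (4) to $\Psi_q$, with the law of $\pi$ conditioned on $\{q^*\ge q\}$. At time $t$, use the resulting estimator for $q=q_t$. If $q_t=-\infty$, use the constant $\Psi_{-\infty}$. Since $q_t=q$ implies $q^*\ge q$, the total squared error in estimating $\Psi_{q_t}(\pi)$ has expectation

$$
\lesssim\ln(KL)\,\mathbb E\sum_{-\infty<q\le q^*}\big(V_q(\pi)+\omega L^{2q-3}\big)\le4\ln(KL)\,\mathbb EV(\pi).
$$

The last inequality uses $V_q(\pi)\le\min\{V(\pi),\omega L^{2q}\}$ and $V(\pi)\ge\omega L^{2q^*-3}$. The latter follows from the lower bound on nonzero masses.

It remains to account for the truncation. By Cauchy–Schwarz,

$$
(\Psi(\pi)-\Psi_{q_t}(\pi))^2\le V(\pi)\,\pi\{i:\operatorname{level}(i)>q_t\}.
$$

Given $\pi$, the mean of the last factor is the probability that $X_{t+1}$ has a finite level strictly above all earlier ones. By exchangeability and the mass assumption, this is at most $\min\{\omega,1/(t+1)\}$. These bounds sum to at most $1+\ln L$ over $t<M$. ∎

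We can now state the contraction inequality. Its right side contains the *average* complexity of the bits on the *same* sample.

**Proposition 3.** *Let $T_1,\dots,T_B\subseteq[-1,1]^N$ be nonempty, and let $A_n\subseteq\mathbb N_G$ satisfy $1\le|A_n|\le K$. With $\Lambda$ as in (2),*

$$
\mathbb E\sup_{u_b\in T_b,\ \mu_g\in\mathbb H^B}\ \sum_n\sigma_n\max_{g\in A_n}\frac1B\sum_b\mu_{g,b}u_{b,n}
\lesssim\sqrt\Lambda\,\Big(\frac1B\sum_b\mathfrak G(T_b)+\sqrt{GN}\Big).
$$

*Proof.* By retaining near-maximizers for each $\sigma$, we may assume that the $T_b$ are finite. Fix maximizers $(u,\mu)$ as functions of $\sigma$, and let $\Phi_n$ be the corresponding inner maximum. We must bound $\mathbb E\langle\sigma,\Phi\rangle$. The first three steps give the factor $\ln(eKB)$.

**First step: decomposition into atoms.** Take partitions $\mathcal P_{b,k}$ of $T_b$ from (F4), refined to singletons for large $k$. Choose a point $u_J$ in each cell $J$. Let $k_0\ge0$ be the least integer with $2^{k_0}\ge G$.

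An *atom* $i$ consists of a bit $b$, a depth $k\ge k_0$, a cell $J\in\mathcal P_{b,k}$ and a column $m_i\in\{\pm1\}^G$. With $J'$ denoting the parent of $J$, define

$$
(y_i,\eta_i)\triangleq
\begin{cases}
(u_J/B,\ 2\sqrt N)&k=k_0,\\
((u_J-u_{J'})/B,\ \operatorname{diam}J')&k>k_0.
\end{cases}
$$

Discard the atoms with $\eta_i=0$; finitely many remain.

Each pair $(u_b,\mu_{\cdot,b})$ determines a chain of atoms, along which $\eta_i$ is nonincreasing. By (F4), every chain for bit $b$ satisfies

$$
\sum2^{k/2}\eta_i\le W_b\triangleq C(\mathfrak G(T_b)+\sqrt{GN})
$$

for a universal $C\ge1$. Put

$$
W\triangleq\frac1B\sum_bW_b,\qquad\ell_i\triangleq2^k,\qquad\lambda_i\triangleq\frac{2^{-k/2}\eta_i}{BW}.
$$

Let $S=S(\sigma)$ be the union of the $B$ chains of the maximizer. Then

$$
\Phi_n=\max_{g\in A_n}\sum_{i\in S}m_{i,g}y_{i,n},\qquad\sum_{i\in S}\lambda_i\ell_i\le1,\qquad\|y_i\|\le W\lambda_i\sqrt{\ell_i}. \tag{7}
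$$

Deleting atoms changes $\Phi$, in Euclidean norm, by at most the sum of their $\|y_i\|$. Along a chain, $\lambda_i$ decreases by a factor of at least $\sqrt2$ at each step. Hence, for $x>0$,

$$
\sum_{i\in S:\,\lambda_i\le x}\lambda_i\le4Bx,\qquad\sum_{i\in S:\,\lambda_i\le x}\sqrt{\lambda_i}\le7B\sqrt x. \tag{8}
$$

At most $4^{2^k}$ atoms have a given bit and depth $k$. Therefore, for each $b$,

$$
\sum_{i\text{ of bit }b}e^{-3\ell_i}\le\sum_{j\ge1}(4e^{-3})^j\le\tfrac14. \tag{9}
$$

**Second step: information.** Let $\pi$ give mass $\lambda_i$ to each $i\in S$ and its remaining mass to a null symbol. Given $\sigma$, draw the $X_t$ independently from $\pi$. Set $Z_k\triangleq\{i\in S:\lambda_i>2^{-k}\}$. We claim that $D\le10$ in Proposition 1.

Consider the reference law $\pi^0$ that gives mass $\lambda_ie^{-3\ell_i}$ to every atom and the remainder to the null symbol. An atom of bit $b$ has $\lambda_i\le W_b/(BW)$, so by (9) this remainder is at least $3/4$. Thus

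$$
I(\sigma;X_1)\le\mathbb E\,\mathrm{KL}(\pi\|\pi^0)\le3+\ln(4/3).
$$

All atoms of depth $k_0$ have the same deterministic weight. Hence, either $Z_k$ is always empty, or it always contains a nonempty initial segment of every chain. Such a segment is determined by its last atom. By (9) and the cross-entropy bound, $H(Z_k)\le3\,\mathbb E\sum_{i\in Z_k}\ell_i$. Consequently,

$$
\sum_k2^{-k}H(Z_k)\le6\,\mathbb E\sum_{i\in S}\lambda_i\ell_i\le6,
$$

which proves the claim.

**Third step: estimation errors.** Choose $\Gamma=2^p$, with $p$ an integer, such that $2B\le\Gamma<4B$. For each integer $j\ge0$, call an atom

* *heavy* if $\lambda_i>\Gamma^{-j}$;
* *middle* if $\Gamma^{-j-2}<\lambda_i\le\Gamma^{-j}$;
* *light* if $\lambda_i\le\Gamma^{-j-2}$.

Let $\Phi^{[j]}$ be $\Phi$ with the light atoms deleted. For $pj\le k<p(j+1)$, the set $Z_k$ determines $Z_{pj}$, which lists the heavy atoms of $S$. Since the mmse is nonincreasing in the number of observations,

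$$
\sum_{k=pj}^{p(j+1)-1}2^ke_k^2\le2\Gamma^{j+1}\mathbb E\|\Phi-\Phi^{[j]}\|^2+4\sum_{t<\Gamma^{j+1}}\mathrm{mmse}(\Phi^{[j]}\mid Z_{pj},X^t). \tag{10}
$$

By (7), Cauchy–Schwarz and (8),

$$
\Gamma^{j+1}\|\Phi-\Phi^{[j]}\|^2\le7BW^2\,\Gamma^{j/2}\sum_{i\in S\text{ light}}\lambda_i^{3/2}\ell_i.
$$

The sum of $\Gamma^{j/2}$ over the $j$ for which $i$ is light is at most $4/(\Gamma\sqrt{\lambda_i})$. So the left side, summed over $j$, is at most $28BW^2/\Gamma\le14W^2$.

For the last term of (10), condition on $Z_{pj}$ and apply Proposition 2 to each coordinate $n$. The heavy atoms supply the constants $c_g$. For middle atoms take $v_{i,g}=m_{i,g}y_{i,n}/\lambda_i$ and $s_i=|y_{i,n}|/\lambda_i$, and for all other symbols take zero. By (8), the hypotheses hold with

$$
\omega=2\Gamma^{1-j},\qquad L=2\Gamma^3,\qquad M=\Gamma^{j+1}.
$$

The values of $V(\pi)$, summed over $n$, equal

$$
\sum_{i\in S\text{ middle}}\|y_i\|^2/\lambda_i\le W^2\sum_{i\in S\text{ middle}}\lambda_i\ell_i.
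$$

Each atom is middle for at most two values of $j$. Summing (10) therefore gives $\sum_k2^ke_k^2\lesssim W^2\ln(eKB)$. Since $\|\Phi\|^2\le N\le W^2$, Proposition 1 yields

$$
\mathbb E\langle\sigma,\Phi\rangle\lesssim W\sqrt{\ln(eKB)}. \tag{11}
$$

**Fourth step: the other three factors.** These follow from (11) or from standard arguments.

*The factor $\ln(eKN)$.* Draw $N$ bits uniformly with replacement, independently of $\sigma$, and form $\Phi'$ by averaging over these bits only. Hoeffding's lemma and (F2) give $\mathbb E|\Phi_n-\Phi_n'|\le\sqrt{2\ln(2K)/N}$. Apply (11) to the resulting $N$-bit problem and average over the draw. The replacement adds at most $\sqrt{2N\ln(2K)}$, so $\mathbb E\langle\sigma,\Phi\rangle\lesssim W\sqrt{\ln(eKN)}$.

*The factor $B$.* Build $\Phi$ by adding the atoms of $S$ in order of depth, and let $\Delta_k$ be the increment at depth $k$. It takes at most $4^{B2^k}$ values, and $\sum_k2^{k/2}\|\Delta_k\|\le W$ by (7). Let $\Xi$ be the maximum of $\langle\sigma,y\rangle_+/(\|y\|\sqrt{B2^k})$ over all $k$ and all nonzero values $y$ of $\Delta_k$. Hoeffding's inequality gives

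$$
\Pr\{\Xi>x\}\le\sum_k(4e^{-x^2/2})^{B2^k},
$$

so $\mathbb E\Xi\lesssim1$. Finally, $\langle\sigma,\Phi\rangle\le\Xi\sqrt B\,W$.

*The factor $K$.* Following the comparison argument of [5, 6], (F3) gives

$$
\mathbb E\langle\sigma,\Phi\rangle\lesssim\frac1B\sum_b\mathbb E\max_{m\in\{\pm1\}^G}\sup_{u\in T_b}\sum_n\Big(\sum_{g\in A_n}\gamma_{n,g}m_g\Big)u_n,
$$

with independent standard Gaussians $\gamma_{n,g}$. For fixed $m$, the supremum has mean at most $\sqrt K\,\mathfrak G(T_b)$ and variance proxy $KN$. By (F2), the right side is $\lesssim\sqrt K\,W$. ∎

## 4 Generalization Performance

We begin with labeled data. To avoid the factor $2$ of symmetrization, we adapt the two-point contraction argument of Ledoux and Talagrand [10] to asymmetric multipliers. This is possible because the ramp is monotone.

**Lemma 1.** *Let $\xi_i=\epsilon_i-p$, where $\epsilon_1,\dots,\epsilon_m$ are independent Bernoulli$(p)$ variables. If $\chi$ is nondecreasing and $1$-Lipschitz and $T\subset\mathbb R^m$ is bounded, then*

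$$
\mathbb E\sup_{t\in T}\sum_i\xi_i\chi(t_i)\le\mathbb E\sup_{t\in T}\sum_i\xi_it_i.
$$

*Proof.* By conditioning, it suffices to remove $\chi$ from one coordinate, while the others contribute a fixed bounded function $F$. We have

$$
\mathbb E\sup_t\{F(t)+\xi_1\chi(t_1)\}=\sup_{t,t'}\big\{pF(t)+(1-p)F(t')+p(1-p)(\chi(t_1)-\chi(t_1'))\big\}.
$$

If $t_1\ge t_1'$, replacing $\chi$ by the identity cannot decrease the expression. If $t_1<t_1'$, the expression is at most $\sup F$. Since $\mathbb E\xi_1=0$, in both cases it is at most $\mathbb E\sup_t\{F(t)+\xi_1t_1\}$. ∎

**Theorem 1.** *Consider the kernel classes and labeled data. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\mathbf f$ and all codewords satisfy*

$$
er\le\widehat{er}+\frac{\kappa+1}{\sqrt N}+\sqrt{\frac{G\ln2+\ln(2\kappa+3)}{2N}}+\sqrt{\frac{\ln(1/\delta)}{2N}}. \tag{12}
$$

*Proof.* Fix a bit $b$. Truncating $\beta/\rho$ to $[-\kappa_b-1,\kappa_b+1]$ leaves its loss unchanged. Cover this range by at most $2\kappa_b+3$ intervals of length one. Fix one interval and one column $\mu_{\cdot,b}$, and let $\mathcal T$ be the resulting class of functions $t(z)=\mu_{l,b}f_b(x)/\rho$. We claim that

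$$
\mathbb E\sup_{t\in\mathcal T}(P-P_N)Q_1(t)\le(\kappa_b+1)/\sqrt N. \tag{13}
$$

Take $m>N$ i.i.d. samples and independent multipliers as in Lemma 1. The midpoint of the offset interval contributes a term of mean zero. Cauchy–Schwarz therefore gives, for any $p$,

$$
\mathbb E\sup_{t\in\mathcal T}\sum_{i\le m}\xi_it(z_i)\le(\kappa_b+\tfrac12)\sqrt{mp}. \tag{14}
$$

Note that $\chi\triangleq1-Q_1$ satisfies the hypotheses of Lemma 1. Taking $p=1/2$, (F1) and (14) show that $\mathbb E\sup_t(P-P_m)Q_1(t)\to0$ as $m\to\infty$.

Now take $p=N/m$, a discrete form of Poissonization. The selected points form an i.i.d. sample of independent size $N'=\sum_i\epsilon_i$. Couple it with a sample of size $N$ by using prefixes of one sequence. Since $0\le Q_1\le1$ and $\mathbb E(N'-N)_+\le\sqrt N/2$,

$$
\begin{aligned}
N\,\mathbb E\sup_t(P-P_N)Q_1(t)
&\le\tfrac12\sqrt N+\mathbb E\sup_t\Big\{NPQ_1(t)-\sum_i\epsilon_iQ_1(t(z_i))\Big\}\\
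&\le\tfrac12\sqrt N+N\,\mathbb E\sup_t(P-P_m)Q_1(t)+\mathbb E\sup_t\sum_i\xi_i\chi(t(z_i)).
\end{aligned}
$$

Apply Lemma 1 and (14), and let $m\to\infty$. This proves (13).

By (F1) and (F2), maximizing over all columns and intervals adds at most

$$
\sqrt{\frac{G\ln2+\ln(2\kappa_b+3)}{2N}}.
$$

This expression is concave in $\kappa_b$. Averaging over $b$ thus bounds $\mathbb E\sup_\psi(P-P_N)\psi$ by the two middle terms of (12). The concentration statement in (F1) supplies the last term. ∎

For ten classes, as in the supervised experiments of [1], the right side of (12) is smaller than that of (1) whenever $\kappa\ge4$. The ratio of the complexity terms tends to $1/2$ as $\kappa$ grows.

To treat general candidate sets and arbitrary classes $\mathcal F_b$, let $\operatorname{clip}$ denote truncation to $[-1,1]$ and define

$$
T_b\triangleq\{(\operatorname{clip}(f(x_n)/\rho))_{n\le N}:f\in\mathcal F_b\},\qquad
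\mathfrak g\triangleq\frac1{B\sqrt N}\sum_b\mathbb E\,\mathfrak G(T_b).
$$

**Theorem 2.** *There is a universal constant $C$ such that, for any classes $\mathcal F_b$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, all $\mathbf f$ and all codewords satisfy*

$$
er\le\widehat{er}+C(\mathfrak g+\sqrt G)\sqrt{\frac\Lambda N}+\sqrt{\frac{\ln(1/\delta)}{2N}},
$$

*where $\Lambda=\min\{K,B,\ln(eKB),\ln(eKN)\}$. For the kernel classes, $\mathfrak g\le2\kappa+1$.*

*Proof.* With $u_b\triangleq\operatorname{clip}(f_b(x)/\rho)$, we have $Q_\rho(\mu_{g,b}f_b(x))=1-(|u_b|+\mu_{g,b}u_b)/2$. Hence

$$
\psi(z)=1-\frac1{2B}\sum_b|u_b|-\frac12\max_{g\in A}\frac1B\sum_b\mu_{g,b}u_b.
$$

Apply (F1) and condition on the sample. The constant term has Rademacher average zero. By (F3), the second term contributes $\lesssim\frac1B\sum_b\mathfrak G(T_b)$. Proposition 3 bounds the third. Taking expectations and using concentration proves the inequality.

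For the kernel classes, truncate the offsets as in Theorem 1 and remove the clipping by (F3). This gives $\mathfrak G(T_b)\le\kappa_b\sqrt N+(\kappa_b+1)\sqrt N$. ∎

Theorem 2 covers the whole \*SHL distortion, including its unlabeled part. Since the $\mathcal F_b$ are arbitrary, it also covers learned kernel weights through their Gaussian complexity.

## 5 Lower Bounds

### 5.1 Supervised Hash Learning

The proof of (1), and its application to trained models, require it to hold uniformly over the codewords. In that sense, it is false.

To see this, take the constant features $\phi_b\equiv r$ and $R_b=\rho/r$, so that $\kappa=1$. Let the labels be uniform on $G=2N$ classes, and choose $f_b\equiv\rho$. Assign the codeword $\mathbf 1$ to the observed labels and $-\mathbf 1$ to all others. For every sample, $\widehat{er}=0$ and $er\ge1/2$, whereas the right side of (1) tends to zero with $N$.

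The dependence on $G$ is lost in Lemma 1 of [1], which is stated without proof. That lemma fails for $B=1$, the identity map and the class of all $\pm1$-valued functions: on distinct points, it reads $1\le0$.

**Proposition 4.** *Suppose that all $\kappa_b\le\sqrt N$. For every $\varepsilon>0$, there are feature maps and a labeled distribution such that every sample admits parameters with $er-\widehat{er}\ge\kappa/\sqrt N-2\varepsilon$.*

*Proof.* Let $x$ be uniform on a finite set of at least $N/\varepsilon$ points, with $\phi_b(x)=r\mathbf e_x$ for orthonormal vectors $\mathbf e_x$. Use a single label with codeword $\mathbf 1$. If $S$ is the set of observed points, choose

$$
w_b=R_bN^{-1/2}\sum_{x\in S}\mathbf e_x,\qquad\beta_b=-\rho\varepsilon.
$$

Then $\widehat{er}\le1-\kappa/\sqrt N+\varepsilon$. Every bit is wrong outside $S$, so $er\ge1-\varepsilon$. ∎

Thus the coefficient $1$ of $\kappa/\sqrt N$ in (12) cannot be reduced, even at the expense of an additional term $o(\kappa)/\sqrt N$.

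### 5.2 Unsupervised and Partially Supervised Hash Learning

Let $\Lambda_0\triangleq\min\{B,\ln(eK)\}$.

**Theorem 3.** *Let $B,N\ge1$, $1\le K\le G$, and $\kappa_b=\kappa\ge2$ for all $b$. There are feature maps and a distribution with $|A|\le K$ such that, with probability at least $1/56$, some parameters with zero offsets satisfy*

$$
er-\widehat{er}\gtrsim\min\Big\{1,\ (\kappa+\sqrt G)\sqrt{\Lambda_0/N}\Big\}.
$$

*For $K=G$, the same holds for purely unlabeled data with $\kappa$ in place of $\kappa+\sqrt G$.*

*Proof.* All our functions take the values $\pm\rho$, so $\psi$ equals the normalized Hamming loss. Call a set of samples *shattered* if, for each subset, some parameters make $\psi\ge1/8$ on that subset and $\psi=0$ on the rest.

Put $k\triangleq\lfloor\min\{B/5,\frac12\log_2K\}\rfloor$, so that $\max\{k,1\}\gtrsim\Lambda_0$. Let $H_2$ denote the binary entropy function, in bits.

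We first recall the Gilbert–Varshamov construction. View $\mathbb H^B$ as a group under coordinatewise multiplication. A maximal subgroup of minimum distance greater than $B/8$ has covering radius at most $B/8$. It therefore has at least $2^{(1-H_2(1/8))B}\ge4^k$ elements. Hence there is an injective homomorphism $\mathbf c:\mathbb F_2^k\times\mathbb F_2^k\to\mathbb H^B$ whose distinct values are more than $B/8$ apart.

**First construction: varying the hash function.** Let $J\triangleq\lfloor\kappa^2\rfloor$ and $A=\mathbb N_K$. If $k\ge1$, use the points $(j,i)\in\mathbb N_J\times\mathbb N_k$, and set

$$
\phi_b(j,i)=r\,c_b(0,e_i)\,\mathbf e_j,\qquad w_b=\frac\rho r\sum_jc_b(y_j,0)\,\mathbf e_j.
$$

Here the $\mathbf e_j$ are orthonormal, the $e_i$ form the standard basis of $\mathbb F_2^k$, and the $y_j\in\mathbb F_2^k$ are arbitrary. Then $\|w_b\|\le R_b$ and $\mathbf h(j,i)=\mathbf c(y_j,e_i)$.

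Let the first $K$ codewords list, with repetitions, the $k2^{k-1}\le K$ words $\mathbf c(y,e_i)$ for which the $i$-th digit of $y$ is $1$. The loss at $(j,i)$ is zero if the $i$-th digit of $y_j$ is $1$, and exceeds $1/8$ otherwise. So $Jk$ samples are shattered.

If $k=0$, the features $\phi_b(j)=r\mathbf e_j$ and codewords all equal to $\mathbf 1$ shatter $J$ samples. In both cases, the samples are unlabeled when $K=G$.

**Second construction: varying the codewords.** Take $x\in\mathbb H^B$, $\phi_b(x)=rx_b$ and $\mathbf f(x)=\rho x$. If $k=0$, the $G$ labeled samples $(\mathbf 1,\{g\})$ are shattered.

If $k\ge1$, put $n\triangleq4^k$ and form $\lfloor G/n\rfloor$ disjoint groups of $n$ codewords, each indexed by $\{0,1\}^{2k}$. Consider all samples $(x,A)$ in which $x$ lies in the image of $\mathbf c$, and $A$ consists of the members of one group whose $i$-th digit is $1$, for some $i\le2k$. There are $m'=2kn\lfloor G/n\rfloor\ge kG$ such samples.

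Assign the image of $\mathbf c$ bijectively to each group. The pattern of zero losses determines all these bijections. So there are at least $(n!)^{\lfloor G/n\rfloor}\ge2^{m'/2}$ patterns. Since $H_2(1/10)<1/2$, the Sauer–Shelah lemma yields a shattered set of size at least $m'/10$.

**From shattering to a gap.** The larger of the two shattered sets has at least four elements and size $\gtrsim(\kappa^2+G)\Lambda_0$. Keep $2N$ of its elements if it has more, and let $P$ be uniform on the $m\ge2$ that remain. Let $\hat p_j$ be their empirical frequencies, and put $\Delta\triangleq\sum_j|\hat p_j-1/m|$. Making the loss nonzero exactly where $\hat p_j<1/m$ gives $er-\widehat{er}\ge\Delta/16$.

Each $N\hat p_j$ is binomial, with variance $v\ge N/(2m)\ge1/4$ and fourth central moment at most $v+3v^2\le7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. Thus $\mathbb E\Delta\ge\sqrt{m/(14N)}$, while Cauchy–Schwarz gives $\mathbb E\Delta^2\le m/N$. By the Paley–Zygmund inequality, $\Delta\ge\frac12\mathbb E\Delta$ with probability at least $1/56$.

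This proves the first claim. Using only the first construction proves the second. ∎

If $\min\{B,N\}\le(eK)^a$, then $\Lambda\le(1+a)\Lambda_0$. Also, $\Lambda\le K\Lambda_0$ always holds, and the gap never exceeds $1$. Hence Theorems 2 and 3 match, at constant confidence, in the ranges announced in Sec. 1. For $K=G$ and $\kappa^2\ge G$, purely unlabeled data already attain this order. The case $K=1$ shows that the $\sqrt{G/N}$ term of Theorem 1 has the correct order.

## 6 Conclusions

We gave two improvements of the generalization theorem for hash learning via codewords. First, for labeled data, the optimal leading constant is $1$, and learning the codewords adds an unavoidable term of order $\sqrt{G/N}$. Secondly, unlabeled and partially labeled data can be included at the price of a factor $\sqrt\Lambda$, which is optimal for code lengths polynomial in the number of candidate codewords. Whether $\Lambda$ can be replaced by $\min\{B,\ln(eK)\}$ for all longer codes remains open.
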